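\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bo}{\beta^o}
\newcommand{\bh}{\hat\beta}
\newcommand{\bt}{\tilde\beta}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{D}}

\begin{document}
\title{\bf A Short Proof of Asymptotic Normality for Cox Regression Subsampling with Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a large survival dataset contains few failures, a Cox model can be fitted cheaply to all the failures and a weighted subsample of the censored observations. Keret and Gorfine showed that the resulting estimators of the regression coefficients and the cumulative baseline hazard are asymptotically normal. We give a short proof of their theorem. An exact identity at a single failure time shows that subsampling locally adds a linear function to the log partial likelihood, and concavity turns this into an expansion of the estimator. The proof needs no uniform convergence of subsampled risk-set sums, no subsample Hessian, no preliminary consistency argument and no functional delta method. It also covers the optimal two-step estimator, under a weaker condition on the sampling probabilities. Two misprints in the variance formulas are corrected, and a convergence hypothesis made inside the original proof is shown to be one that cannot be omitted.
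\end{abstract}

{\bf keywords:} Case-cohort; Convexity; Optimal sampling; Rare events; Ratio estimator; Survival analysis.

\section{Introduction}

Biobanks and health records supply survival data on cohorts so large that fitting the model of \citet{cox} can be expensive. Often only a small fraction of the cohort experiences the event. For this situation \citet{kg}, henceforth KG, proposed keeping every failure and drawing $q$ censored observations with replacement, with probabilities that may depend on the entire dataset. Their main result, Theorem 2, gives the limiting normal distributions of the weighted regression estimator and the associated Breslow estimator. Their optimal probabilities and their two-step procedure both rest on it.

The theorem is difficult because every sampled observation enters many risk sets, in both the numerator and the denominator of the score, with a weight that is not predictable. Our starting point is that the failures are never subsampled. Given the data, the error in the score is therefore a sum over a fixed list of times, and the expected remainders can be bounded one at a time and added. Each error is a difference of two averages of bounded covariates, so it stays bounded however small the subsampled denominator is.

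\subsection{Related Work}

The proof in KG starts from a rate of convergence for three subsampled risk-set sums, uniform in time and in the parameter. It then treats the score, the Hessian and the third derivatives, and establishes conditional and unconditional consistency. Finally, it splits the score as in \citet{samuelsen} and appeals to the functional delta method to remove a random denominator. Our references to KG are to the arXiv version.

The design is related to the case-cohort design, whose asymptotic theory goes back to \citet{sp}. Non-predictable weights were handled with empirical process theory by \citet{bw} and \citet{nw}. The latter use Donsker classes and a general Z-estimation theorem, for Bernoulli sampling and covariate paths of bounded variation. \citet{zhang} also subsample the failures, with $q=o(n)$ and time-fixed covariates. Recent work treats partially linear Cox models \citep{han} and length-biased data \citep{feng}.

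The tools used below are known. Obtaining consistency and normality together from concavity is the method of \citet{hp}, who apply it to full-data Cox regression. \citet{wm} use it for subsampling in quantile regression. Exploiting the boundedness of a ratio estimator to control its random denominator is familiar in importance sampling; see \citet[Theorem 2.1]{agapiou}. Combining the two sources of randomness by conditioning is standard, and appears in KG and in \citet{wzw}.

\subsection{Main Contributions}

$\bullet$ We reduce the analysis of the subsampled likelihood to one finite-sample inequality, Lemma 1, which follows from the variance of a sample mean and the Cauchy--Schwarz inequality. The theorem then takes one convexity step and one characteristic function. Only two results are quoted: the classical full-data limit theorem, which KG also use, and the convexity lemma. Neither concerns subsampling.

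$\bullet$ The same argument proves the theorem for the two-step estimator (Theorem 5 of KG). There the lower bound on every sampling probability is relaxed to a bound on the average of their reciprocals.

\subsection{Paper Outline}

Section 2.1 sets the notation, and Section 2.2 contains the theorem and its complete proof. Sections 2.3 and 2.4 treat the optimal probabilities and the two-step estimator. Section 3 comments on refinements of the model. Section 4 gives a counterexample concerning the hypotheses, and concludes.

\section{Methodology}

\subsection{Notation and Model Formulation}

There are $n$ iid observations, followed on $[0,\tau]$. Observation $i$ has observed time $T_i$, failure indicator $\Delta_i$, at-risk indicator $Y_i(t)$ and covariates $X_i=X_i(t)\in\mathbb{R}^r$. Put $N_i(t)=\Delta_iI(T_i\le t)$ and $N=\sum_iN_i$. An integral against $dN$ is thus a sum of at most $n$ terms. Integrals without limits are over $[0,\tau]$, $\nabla$ is the gradient in $\beta$, and $\|\cdot\|$ is the Euclidean or operator norm. With $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx^T$, define
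\[
S^{(k)}(\beta,t)=\sum_{i=1}^nY_ie^{\beta^TX_i}X_i^{\otimes k},\qquad
\pi_i(\beta,t)=\frac{Y_ie^{\beta^TX_i}}{S^{(0)}(\beta,t)},\qquad
\bar X(\beta,t)=\sum_{i=1}^n\pi_iX_i .
\]

Let $\cC$ be the set of censored observations. Those at risk at no failure time play no role and, as in KG, may be removed from $\cC$. Let $\cF$ be the $\sigma$-field generated by the data and by the pilot sample, if there is one. The subsample size $q$ and the probabilities $p=(p_i)_{i\in\cC}$ are $\cF$-measurable. Given $\cF$, the indices $J_1,\ldots,J_q$ are drawn independently from $p$. Set
\[
W_i=\frac{\#\{k:J_k=i\}}{qp_i}\quad(i\in\cC),\qquad W_i=1\quad(i\notin\cC).
\]
We write $E^*=E(\,\cdot\,|\cF)$. By the conditional Markov inequality, if $E^*\|R\|$ is $o_P(1)$ or $O_P(1)$, then so is $R$.

Define $S_w^{(k)}$ and $\bar X_w$ like $S^{(k)}$ and $\bar X$, with $W_iY_i$ in place of $Y_i$. At a failure time $S_w^{(0)}>0$, because the failing observation has weight one. The log partial likelihoods
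\[
l(\beta)=\sum_i\int\{\beta^TX_i-\log S^{(0)}\}\,dN_i,\qquad
l^*(\beta)=\sum_i\int\{\beta^TX_i-\log S_w^{(0)}\}\,dN_i
\]
are concave, so the roots of their scores are exactly their maximizers. Let $\bh$ maximize $l$ and let $\bt$ maximize $l^*$. The remaining quantities are computed from the full data:
\begin{gather*}
\hat\Lambda_0(t,\beta)=\int_0^t\frac{dN}{S^{(0)}},\qquad
H(\beta,t)=-\nabla\hat\Lambda_0(t,\beta)=\int_0^t\frac{S^{(1)}}{(S^{(0)})^2}\,dN,\\
\cI(\beta)=-\frac1n\nabla^2l(\beta)=\frac1n\int\Big\{\frac{S^{(2)}}{S^{(0)}}-\bar X^{\otimes2}\Big\}dN,\\
a_i(\beta)=\int\pi_i(X_i-\bar X)\,dN,\qquad
\varphi(p,\beta)=\frac1{n^2}\Big\{\sum_{i\in\cC}\frac{a_i^{\otimes2}}{p_i}-\Big(\sum_{i\in\cC}a_i\Big)^{\otimes2}\Big\}.
\end{gather*}

\subsection{Asymptotic Properties}

Let $\bo$, $\lambda_0^o$ and $\Lambda_0^o$ be the true coefficients, baseline hazard and cumulative baseline hazard. The assumptions are numbered as in KG. Their A.9, on invertibility of the Hessians, is not needed.

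\begin{itemize}
\item[\bf A.1] $\Lambda_0^o(\tau)<\infty$.
\item[\bf A.2] For a closed ball $\cB$ centered at $\bo$ and $k=0,1,2$, $n^{-1}S^{(k)}$ converges in probability, uniformly on $\cB\times[0,\tau]$, to a deterministic function $s^{(k)}$.
\item[\bf A.3] $\|X_i(t)\|\le K$ for a constant $K$.
\item[\bf A.4] The $s^{(k)}$ are bounded, and continuous in $\beta$ uniformly in $t$. Also $\nabla s^{(0)}=s^{(1)}$, $\nabla^2s^{(0)}=s^{(2)}$ and $\inf_{\cB\times[0,\tau]}s^{(0)}>0$.
\item[\bf A.5] $\Sigma=\int\{s^{(2)}-(s^{(1)})^{\otimes2}/s^{(0)}\}\,d\Lambda_0^o$ is positive definite. Here and below, the $s^{(k)}$ are evaluated at $\bo$.
\item[\bf A.6] The Cox model holds with independent censoring and entry, in the usual sense that $N_i$ has intensity $Y_ie^{\beta^{oT}X_i}\lambda_0^o$ with $Y_i$ and $X_i$ predictable.
\item[\bf A.7] $EY_i(\tau)>0$.
\item[\bf A.8] $\max_{i\in\cC}(np_i)^{-1}=O_P(1)$.
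\item[\bf A.10] $n/q\toP\alpha$ for a constant $\alpha\in(0,\infty)$.
\item[\bf A.11] $\varphi(p,\bo)\toP\Psi$ for a constant matrix $\Psi$, possibly singular.
\end{itemize}

Assumption A.11 is absent from KG's list, but they impose it, with $\Psi$ positive definite, in the course of proving their Theorem 2. Section 4.1 shows that the theorem is false if it is omitted. Section 2.3 verifies it for the optimal probabilities.

\begin{theorem}[Theorem 2 of KG]
Assume A.1--A.8, A.10 and A.11. With $\cI$, $\varphi$, $S^{(0)}$ and $H$ evaluated at $\bo$, let
\[
\V(p)=\cI^{-1}+\frac nq\,\cI^{-1}\varphi\,\cI^{-1},\qquad
\V_\Lambda(p,t)=\int_0^t\frac{n\,dN}{(S^{(0)})^2}+H^T\V(p)H .
\]
Then, as $n\to\infty$,
\begin{equation}\label{main1}
\sqrt n\,\V(p)^{-1/2}(\bt-\bo)\toD N(0,I_r),
\end{equation}
and for every $t\in[0,\tau]$ with $\Lambda_0^o(t)>0$,
\begin{equation}\label{main2}
\sqrt n\,\V_\Lambda(p,t)^{-1/2}\{\hat\Lambda_0(t,\bt)-\Lambda_0^o(t)\}\toD N(0,1).
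\end{equation}
\end{theorem}

Two misprints are corrected in this statement. KG define $\cI$ with the opposite sign, which would make the first term of $\V$ negative definite. They also multiply $H^T\V H$ by a further factor $n/q$, and the proof below shows that this factor should not be there. If $\Lambda_0^o(t)=0$, the left side of (\ref{main2}) is $0/0$.

We quote two results of \citet{ag}. Fix $t$, and put $h=\int_0^t(s^{(1)}/s^{(0)})\,d\Lambda_0^o$ and $v=\int_0^td\Lambda_0^o/s^{(0)}$.

\begin{itemize}
\item[\bf F.1] (Full-data theory; their Lemma 3.1 and Theorems 3.2 and 3.4.) Under A.1--A.7, $\bh$ exists with probability tending to one, and
\[
Z_n=\sqrt n(\bh-\bo),\qquad \zeta_n=\sqrt n\{\hat\Lambda_0(t,\bh)-\Lambda_0^o(t)\}+h^TZ_n
\]
converge jointly in distribution to independent $N(0,\Sigma^{-1})$ and $N(0,v)$ variables.
\item[\bf F.2] (Convexity lemma; their Theorem II.1.) If random concave functions on $\mathbb{R}^r$ converge in probability at each point to a finite deterministic function, then they converge in probability uniformly on compact sets.
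\end{itemize}

We also need the usual full-data limits. For any random $\beta_n\toP\bo$,
\begin{equation}\label{plug}
\cI(\beta_n)\toP\Sigma,\qquad H(\beta_n,t)\toP h,\qquad \int_0^t\frac{n\,dN}{S^{(0)}(\beta_n,\cdot)^2}\toP v .
\end{equation}
Indeed, by A.2 and A.4 each left side equals $n^{-1}\int f\,dN+o_P(1)$ for a bounded deterministic $f$. By A.6 and the law of large numbers, this tends to $\int fs^{(0)}d\Lambda_0^o$.

The proof of Theorem 1 uses two lemmas. Let $m$ be the supremum of $\pi_i(\beta,t)$ over all $i$, all $\beta\in\cB$ and all failure times $t$. Put
\[
\kappa=m^2\sum_{i\in\cC}\frac1{p_i},\qquad \xi(\beta)=\frac{\sqrt q}{n}\sum_{i}(1-W_i)\,a_i(\beta).
\]
By A.2--A.4, $nm=O_P(1)$, and then $\kappa=O_P(1)$ by A.8. For $\cF$-measurable vectors $z_i$, the sum $\sum_i(W_i-1)z_i$ is the centered average of the $q$ conditionally iid vectors $z_{J_k}/p_{J_k}$. Hence
\begin{equation}\label{var}
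E^*\Big\|\sum_i(W_i-1)z_i\Big\|^2\le\frac1q\sum_{i\in\cC}\frac{\|z_i\|^2}{p_i}\le\frac{c^2\kappa}{q}
\qquad\text{whenever }\max_i\|z_i\|\le cm .
\end{equation}

\begin{lemma}
Under A.3, for all $\cF$-measurable $\beta,\beta'\in\cB$,
\[
E^*\Big\|\frac{\sqrt q}{n}\nabla(l^*-l)(\beta)-\xi(\beta')\Big\|
\le\frac{4K\kappa}{\sqrt q}+4K^2\sqrt\kappa\,\|\beta-\beta'\| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma 1]
Fix a failure time. Differentiation gives
\[
\nabla\pi_i=\pi_i(X_i-\bar X),\qquad
\nabla^2\pi_i=\pi_i\Big\{(X_i-\bar X)^{\otimes2}-\sum_j\pi_j(X_j-\bar X)^{\otimes2}\Big\}.
\]
The braces contain a difference of two positive semidefinite matrices of norm at most $4K^2$. So $\|\nabla\pi_i\|\le2Km$ and $\|\nabla^2\pi_i\|\le4K^2m$ on $\cB$. Let
\[
b(\beta)=\frac{S_w^{(0)}}{S^{(0)}}-1=\sum_i(W_i-1)\pi_i .
\]
Three applications of (\ref{var}) yield
\begin{equation}\label{three}
E^*b^2\le\frac\kappa q,\qquad E^*\|\nabla b\|^2\le\frac{4K^2\kappa}q,\qquad
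E^*\|\nabla b(\beta)-\nabla b(\beta')\|\le4K^2\sqrt{\frac\kappa q}\,\|\beta-\beta'\| .
\end{equation}

The error in the risk-set mean is $D=\bar X_w-\bar X=\nabla\log(1+b)=\nabla b/(1+b)$. It therefore satisfies the exact identity
\begin{equation}\label{key}
D=\nabla b-b\,\nabla b+b^2D .
\end{equation}
Both $\bar X_w$ and $\bar X$ are convex combinations of the $X_i$, so $\|D\|\le2K$ for every subsample. By (\ref{three}), (\ref{key}) and the Cauchy--Schwarz inequality, $E^*\|D-\nabla b\|\le4K\kappa/q$. Consequently
\[
E^*\|D(\beta)-\nabla b(\beta')\|\le\frac{4K\kappa}{q}+4K^2\sqrt{\frac\kappa q}\,\|\beta-\beta'\| .
\]
Now $\nabla(l^*-l)(\beta)=-\int D(\beta)\,dN$ and $\xi(\beta')=-(\sqrt q/n)\int\nabla b(\beta')\,dN$. The failure times are $\cF$-measurable and there are at most $n$ of them, so summing the last bound proves the lemma.
\end{proof}

\begin{lemma}
Assume A.1--A.8, and let $n\to\infty$ and $q\toP\infty$ at any rates. Let $\beta'\toP\bo$ be $\cF$-measurable. Then $l^*$ has a maximizer with probability tending to one, and any maximizer satisfies
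\begin{equation}\label{lin}
\sqrt q\,(\bt-\bh)=\Sigma^{-1}\xi(\beta')+o_P(1)=O_P(1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma 2]
Write $\xi=\xi(\beta')$. Since $\|a_i\|\le2Knm$ on $\cB$, (\ref{var}) gives $\xi=O_P(1)$. Consider the concave function
\[
Q(u)=\frac qn\big\{l^*(\bh+u/\sqrt q)-l^*(\bh)\big\}.
\]
Fix $u$ and split $l^*=l+(l^*-l)$. Because $\nabla l(\bh)=0$, Taylor's theorem and (\ref{plug}) show that $l$ contributes $-\frac12u^T\Sigma u+o_P(1)$ to $Q(u)$. The contribution of $l^*-l$ is
\[
\int_0^1u^T\frac{\sqrt q}{n}\nabla(l^*-l)(\bh+su/\sqrt q)\,ds=u^T\xi+R,
\]
which defines $R$. On an event in $\cF$ of probability tending to one, $\beta'$ and the segment of integration lie in $\cB$. On that event Lemma 1 and Fubini's theorem give
\begin{equation}\label{rem}
E^*|R|\le\|u\|\Big\{\frac{4K\kappa}{\sqrt q}+4K^2\sqrt\kappa\Big(\|\bh-\beta'\|+\frac{\|u\|}{\sqrt q}\Big)\Big\}=o_P(1).
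\end{equation}
Thus $Q(u)-u^T\xi\toP-\frac12u^T\Sigma u$ for each $u$, and by F.2 this holds uniformly on compact sets.

We finish as in \citet{hp}. Put $u_n=\Sigma^{-1}\xi=O_P(1)$ and fix $\delta>0$. Uniformly over $\|z\|=\delta$,
\[
Q(u_n+z)-Q(u_n)=-\tfrac12z^T\Sigma z+o_P(1).
\]
With probability tending to one, $Q$ is therefore smaller everywhere on the sphere of radius $\delta$ about $u_n$ than at its center. A concave function with this property attains its maximum, and does so only inside the sphere. Since $\sqrt q(\bt-\bh)$ maximizes $Q$, (\ref{lin}) follows.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Take $\beta'=\bo$, and write
\[
\xi=\xi(\beta')=-\frac1{\sqrt q}\sum_{k=1}^q(\gamma_k-E^*\gamma_k),\qquad \gamma_k=\frac{a_{J_k}(\beta')}{np_{J_k}} .
\]
Given $\cF$, the $\gamma_k$ are iid with covariance $\varphi(p,\beta')$. They are bounded by $2Knm\max_i(np_i)^{-1}=O_P(1)$. Expanding the characteristic function of one summand to second order and using A.11, we obtain for each $u$
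\begin{equation}\label{cf}
E^*e^{\mathrm{i}u^T\xi}=\Big\{1-\frac{u^T\varphi(p,\beta')u}{2q}+O_P(q^{-3/2})\Big\}^q\toP e^{-u^T\Psi u/2}.
\end{equation}
The vector $U_n=(Z_n^T,\zeta_n)^T$ is $\cF$-measurable. Hence, for every $w$, bounded convergence gives
\[
\big|Ee^{\mathrm{i}w^TU_n+\mathrm{i}u^T\xi}-e^{-u^T\Psi u/2}Ee^{\mathrm{i}w^TU_n}\big|
\le E\big|E^*e^{\mathrm{i}u^T\xi}-e^{-u^T\Psi u/2}\big|\to0 .
\]
By F.1, then, $Z_n$, $\zeta_n$ and $\xi$ converge jointly to independent centered normal variables with covariances $\Sigma^{-1}$, $v$ and $\Psi$.

Lemma 2 gives the first expansion below. The mean value theorem for $\hat\Lambda_0(t,\cdot)$ between $\bh$ and $\bt$, with (\ref{plug}), gives the second:
\begin{align*}
\sqrt n(\bt-\bo)&=Z_n+\sqrt\alpha\,\Sigma^{-1}\xi+o_P(1),\\
\sqrt n\{\hat\Lambda_0(t,\bt)-\Lambda_0^o(t)\}&=\zeta_n-h^T\sqrt n(\bt-\bo)+o_P(1).
\end{align*}
The limits are centered normal, with covariances $V=\Sigma^{-1}+\alpha\Sigma^{-1}\Psi\Sigma^{-1}$ and $v+h^TVh$. Here $V$ is positive definite, and $v>0$ when $\Lambda_0^o(t)>0$. By (\ref{plug}), A.10 and A.11, $\V(p)\toP V$ and $\V_\Lambda(p,t)\toP v+h^TVh$. Slutsky's theorem yields (\ref{main1}) and (\ref{main2}).
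\end{proof}

\subsection{Optimal Sampling Probabilities}

Let $M=\cI(\beta)^{-1}$ for the A-criterion and $M=I_r$ for the L-criterion. Each criterion asks for the minimum of the trace of $M\varphi(p,\beta)M$ at $\beta=\bo$, that is, of $\sum_{\cC}\|Ma_i\|^2/p_i$. As in \citet{wzm}, the Cauchy--Schwarz inequality bounds this sum below by $(\sum_{\cC}\|Ma_i\|)^2$, with equality at
\[
p_i^{opt}(\beta)=\frac{\|Ma_i(\beta)\|}{\sum_{j\in\cC}\|Ma_j(\beta)\|}.
\]
These are the probabilities of Theorems 3 and 4 of KG. Terms with $a_i=0$ are read as zero, and if all the $a_i$ vanish we take uniform probabilities. The next lemma verifies A.11 for $p^{opt}$, and also allows an estimated parameter.

\begin{lemma}
Under A.1--A.7 there is a constant matrix $\Psi^{opt}$ such that, for every random sequence $\beta_n\toP\bo$, $\varphi(p^{opt}(\beta_n),\beta_n)\toP\Psi^{opt}$.
\end{lemma}

\begin{proof}[Proof of Lemma 3]
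Write $\langle x_i\rangle=n^{-1}\sum_i(1-\Delta_i)x_i$. With $a_i$ and $M$ evaluated at $\beta_n$, the matrix in question is
\begin{equation}\label{phiopt}
\big\langle\|Ma_i\|\big\rangle\,\big\langle a_i^{\otimes2}/\|Ma_i\|\big\rangle-\langle a_i\rangle^{\otimes2}.
\end{equation}
Define the bounded iid functions and vectors
\[
f_i=\frac{Y_ie^{\beta^{oT}X_i}}{s^{(0)}}\Big(X_i-\frac{s^{(1)}}{s^{(0)}}\Big),\qquad a_i^o=\int f_i\,s^{(0)}d\Lambda_0^o .
\]
By A.2--A.4, $\max_i\|a_i-n^{-1}\int f_i\,dN\|\toP0$. Given observation $i$, the vectors $\int f_i\,dN_j$, $j\ne i$, are iid and bounded, with mean $a_i^o$. So $E\|n^{-1}\int f_i\,dN-a_i^o\|=O(n^{-1/2})$, and therefore $\langle\|a_i-a_i^o\|\rangle\toP0$.

With probability tending to one all the $a_i$ lie in a fixed ball. Also $M\toP M^o$, where $M^o$ is $\Sigma^{-1}$ or $I_r$. The three functions of $(a,M)$ averaged in (\ref{phiopt}) are continuous for invertible $M$, including at $a=0$, and hence uniformly continuous on compact sets. Replacing $(a_i,M)$ by $(a_i^o,M^o)$ thus changes each average by $o_P(1)$. The law of large numbers completes the proof.
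\end{proof}

\subsection{Two-Step Procedure}

In KG's procedure, a uniform subsample of size $q_0$ gives a pilot estimator $\bt_U$. A fresh subsample of size $q$, drawn with $\hat p=p^{opt}(\bt_U)$, then gives $\bt_{TS}$. Their analysis applies A.8 to $\hat p$. We need only
\begin{equation}\label{weak}
\frac1{n^2}\sum_{i\in\cC}\frac1{\hat p_i}=o_P\{\min(\sqrt q,\,q_0)\}.
\end{equation}
Under A.8 the left side is $O_P(1)$, so (\ref{weak}) is weaker. The difference matters because an observation at risk at only one failure time has $a_i=O_P(1/n)$. A probability of order $n^{-2}$ violates A.8, yet adds only $O(1)$ to the left side of (\ref{weak}).

\begin{theorem}[Theorem 5 of KG]
Assume A.1--A.7, A.10, $q_0\toP\infty$ and (\ref{weak}). Then (\ref{main1}) and (\ref{main2}) hold for $\bt_{TS}$, with the variances evaluated at $p^{opt}(\bo)$.
\end{theorem}

\begin{proof}[Proof of Theorem 2]
Uniform probabilities satisfy A.8, so Lemma 2 gives $\bt_U-\bh=O_P(q_0^{-1/2})$. Include the pilot sample in $\cF$, and run the proofs of Lemma 2 and Theorem 1 with $p=\hat p$ and $\beta'=\bt_U$.

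In those proofs A.8 served to bound $\gamma_k$, to show $\xi=O_P(1)$, and to make (\ref{rem}) tend to zero. The form of $\hat p$ gives $\|\gamma_k\|\le\|M^{-1}\|\langle\|Ma_i\|\rangle=O_P(1)$ directly, and hence $E^*\|\xi\|^2=O_P(1)$. By (\ref{weak}), $\kappa=o_P\{\min(\sqrt q,q_0)\}$, so the bound in (\ref{rem}) is still $o_P(1)$.

Assumption A.11 served to identify the limits of the covariance in (\ref{cf}) and of the matrix $\varphi$ in the variance formulas. These are now $\varphi(\hat p,\bt_U)$ and $\varphi(p^{opt}(\bo),\bo)$. By Lemma 3, both tend to $\Psi^{opt}$.
\end{proof}

\section{Cox Model Refinements}

Lemma 1 never compares two failure times. It needs neither monotonicity of $Y_i$ nor regularity of the paths of $X_i$. Delayed entry and time-dependent covariates are therefore already covered whenever the full data satisfy A.1--A.7. A coefficient of the form $\eta g(t)$, with $g$ known and bounded, is handled by absorbing $g$ into the covariate.

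KG also split each follow-up period into pseudo-observations and sample the censored pieces. Splitting leaves $l$ and $S^{(k)}$ unchanged, and our conditional calculations use no independence between rows. Theorem 1 thus holds with the same proof when $\cC$ indexes these pieces and $|\cC|=O_P(n)$, since A.8 then still gives $\kappa=O_P(1)$.

\section{Discussion and Future Research}

\subsection{Assumption A.11 Cannot Be Omitted}

Let $r=1$, let $X_i=\pm1$ with equal probabilities, and take $\bo=0$ and $\lambda_0^o\equiv\lambda>0$. Censor all survivors at $\tau=1$. Uniformly over the censored observations, (\ref{plug}) gives
\[
a_i(0)=X_i\hat\Lambda_0(1,0)-H(0,1)=\lambda X_i+o_P(1).
\]
Uniform sampling therefore satisfies A.11 with $\Psi_1=\lambda^2e^{-2\lambda}$. Sampling with $p_i\propto2+X_i$ satisfies it with $\Psi_2=\frac43\Psi_1$.

Now use the first rule when $\bh>0$ and the second otherwise. This design satisfies all of KG's A.1--A.10. Apply the joint convergence in the proof of Theorem 1 to each rule separately, and split according to the sign of $Z_n$. The left side of (\ref{main1}) converges in distribution to
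\[
I(Z>0)\frac{Z+\sigma_1Z'}{\sqrt{1+\sigma_1^2}}+I(Z\le0)\frac{Z+\sigma_2Z'}{\sqrt{1+\sigma_2^2}},\qquad \sigma_j^2=\frac{\alpha\Psi_j}{\Sigma},
\]
where $Z$ and $Z'$ are independent standard normal variables. This limit has mean
\[
(2\pi)^{-1/2}\{(1+\sigma_1^2)^{-1/2}-(1+\sigma_2^2)^{-1/2}\}>0,
\]
so it is not $N(0,1)$. The expansion (\ref{lin}), and with it the rate $\bt-\bh=O_P(q^{-1/2})$, holds without A.11.

\subsection{Future Research}

$\bullet$ Lemma 1 uses only that the weights are nonnegative, equal one for failures, and obey a second-moment bound like (\ref{var}). For any other design with these properties, what remains is a conditional central limit theorem for the linear statistic $\xi$.

$\bullet$ When failures are subsampled too, the measure $dN$ is itself weighted, and its weights are correlated with $D$. That case is not treated here. It would be useful to know whether (\ref{key}) gives an equally short proof for it.

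\end{document}
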